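# PATHWISE SUPEREFFICIENCY UNDER KULLBACK–LEIBLER LOSS

Claude

*Autonomous unpublished manuscript*

Barron and Hengartner showed that if a $k$-dimensional parameter is estimable at rate $n^{-1/2}$ and a finiteness condition holds, then the Kullback–Leibler risk can stay asymptotically below $k/2n$ only on a null set. We study what the same estimability hypothesis implies for the loss itself. For i.i.d. observations, any sequence of density estimators and almost every parameter, the upper limit of $n/\log\log n$ times the loss is almost surely at least $1/e$. Let $c_k$ be the best constant valid for all such families in dimension $k$. We prove that $c_1=c_2=1/e$, that $c_k>1/e$ for $k\ge3$, and that $\log2-c_k$ lies between two positive multiples of $1/k$. No continuity in the parameter is assumed, and our examples for $k\ge2$ use this freedom. For dependent observations the iterated logarithm can be absent.

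*Key words and phrases.* Superefficiency, Kullback–Leibler loss, law of the iterated logarithm, metric entropy, missing mass.

## 1. Introduction

Le Cam (1953) found that an estimator can improve on the information bound only at a null set of parameters. Rissanen (1984, 1986) found the same for the redundancy of codes. Barron and Hengartner (1998) used the chain rule to pass from the second fact to a version of the first that needs no smoothness.

Write $D(p\|q)=\int p\log(p/q)$, and let $X_1,X_2,\ldots$ be i.i.d. with density $p_\theta$, where $\theta\in\mathbb R^k$. Suppose that some estimator of $\theta$ converges at rate $n^{-1/2}$ in probability. Under a mild finiteness condition, they proved that every sequence of density estimators satisfies
$$
\limsup_{n\to\infty} n\,\mathbb E_\theta D(p_\theta\|\hat p_n)\ge \frac k2\qquad\text{for almost every }\theta. \tag{1}
$$
The normal location family shows that $k/2$ cannot be raised. We ask how far the bound can be raised when the expectation is removed and the loss is followed along one sequence of observations.

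**DEFINITION 1 (Pathwise loss coefficient).** Put $L(n)=\log\log n$. For a sequence of density estimators $\hat p_n$ and a density $p$, let
$$
\Lambda(p)=\limsup_{n\to\infty}\frac{nD(p\|\hat p_n)}{L(n)}.
$$
The *exceptional set at level $c$* is $\mathcal E_c=\{p:\ P_p[\Lambda(p)<c]>0\}$, where $P_p$ denotes i.i.d. sampling from $p$.

For the sample mean in the normal location family, $\Lambda=1$ almost surely in every dimension. Our main result is that estimability alone forces $\Lambda\ge1/e$ almost surely, at almost every parameter. This constant is best possible exactly when $k\le2$. In higher dimensions the best constant is larger but stays below $\log2$, and its distance from $\log 2$ is of exact order $1/k$.

We also bound the exceptional set without assuming any model. For $c<1/e$ and $\gamma>ec$, the set $\mathcal E_c$ is a countable union of sets with Hellinger metric entropy $O((\log1/\varepsilon)^\gamma)$. The threshold $ec$ is sharp.

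The lower bounds compare two quantities attached to a pair of densities: the loss one must accept while undecided between them, and the exponential rate at which data tell them apart. The first is always at least $1/e$ times the second. Among many densities at comparable distances, some pair is nearly symmetric, and for such a pair the factor is nearly $\log2$ or more.

Section 2 states the main theorem, treats the uniform family and discusses earlier work. Section 3 bounds the entropy of exceptional sets in terms of a condition on pairs. Section 4 verifies three instances of that condition and deduces the lower bounds. Section 5 constructs families with coefficient below $\log2$. Three inequalities are proved in the Appendix.

## 2. The best constant in parametric families

Throughout, the sample space has a countably generated $\sigma$-field, and densities are taken with respect to a $\sigma$-finite measure $\nu$. A density estimator is a jointly measurable function $\hat p_n(x;x^n)$ that is a probability density in $x$. It need not belong to the model. The following hypothesis is Assumption A of Barron and Hengartner (1998).

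**ASSUMPTION A (Estimability).** Every bounded $K\subset\Theta\subset\mathbb R^k$ admits estimators $\tilde\theta_n$ such that, for almost every $\theta\in K$, the sequence $\sqrt n(\tilde\theta_n-\theta)$ is bounded in $P_\theta$-probability.

**DEFINITION 2.** Let $c_k$ be the largest $c$ with the following property. For every i.i.d. family $\{p_\theta:\theta\in\Theta\subset\mathbb R^k\}$ satisfying Assumption A, and every sequence of density estimators,
$$
P_\theta[\Lambda(p_\theta)\ge c]=1\qquad\text{for Lebesgue almost every }\theta\in\Theta .
$$

A largest such $c$ exists because a countable union of null sets is null.

**THEOREM 1.** *The constants $c_k$ have the following properties.*

(i) $c_1=c_2=1/e$.

(ii) $c_k>1/e$ *for every* $k\ge3$.

(iii) *There are absolute constants $a,b>0$ such that, for every $k\ge1$,*
$$
\log2-\frac bk\le c_k\le\log2-\frac ak .
$$

We do not determine the exact value of $c_k$ for $k\ge3$. The lower bounds are proved in Section 4 and the upper bound in (iii) in Section 5.

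We begin with the example behind the constant $1/e$. For $0<\gamma\le1$, put $j_i=\lfloor i^{1/\gamma}\rfloor$ and
$$
F_\gamma=\Big\{1+\sum_{i\ge1}b_i2^{-j_i}:\ b_i\in\{0,1\}\Big\}.
$$
This is a compact set, and $F_1=[1,2]$.

**PROPOSITION 2.** *Let $p_\tau$ be the uniform density on $[0,\tau]$. For every $\gamma'>\gamma$ there are density estimators such that, for each $\tau\in F_\gamma$, $\Lambda(p_\tau)\le\gamma'/e$ almost surely.*

**PROOF.** Let $A_n$ be the least point of $F_\gamma$ that is at least $\max_{i\le n}X_i$. For large $n$, put $B_n=A_n/(1-\gamma'L(n)/n)$. Take $\hat p_n$ proportional to the function equal to $1$ on $[0,A_n]$, to $1/e$ on $(A_n,B_n]$ and to $0$ elsewhere. Whenever $A_n\le\tau\le B_n$, the inequality $\log x\le x-1$ gives
$$
D(p_\tau\|\hat p_n)=\log\frac{A_n+(B_n-A_n)/e}{\tau}+\frac{\tau-A_n}{\tau}
\le\frac{B_n-A_n}{e\tau}\le(1+o(1))\frac{\gamma'L(n)}{en}.
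$$
It remains to show that $Y_n=1-A_n/\tau$ is eventually at most $\gamma'L(n)/n$. Almost surely $Y_n$ decreases to $0$, and $P[Y_n>y]\le e^{-ny}$.

Choose $\delta>0$ with $\gamma''=\gamma'/(1+\delta)>\gamma$, and put $y_i=(1+\delta)^{-i}$. Let $I$ be the set of $i$ for which $(y_i,y_{i-1}]$ contains a number $1-\tau'/\tau$ with $\tau'\in F_\gamma$. Then $|I\cap[1,J]|=O(J^\gamma)$. This is trivial for $\gamma=1$. For $\gamma<1$, it holds because two points whose digits first differ at place $i$ are at a distance within a constant factor of $2^{-j_i}$.

Let $n_i$ be the least $n\ge16$ with $ny_{i-1}>\gamma'L(n)$. Suppose that $n\ge16$, $Y_n\in(y_i,y_{i-1}]$ and $nY_n>\gamma'L(n)$. Then $i\in I$ and $n\ge n_i$, so $Y_{n_i}>y_i$. The last event has probability at most $(\log n_i)^{-\gamma''}=O(i^{-\gamma''})$, which is summable over $I$. Each interval is visited only finitely often, so the Borel–Cantelli lemma finishes the proof. □

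For $k=1,2$, there is a map $g$ from $[0,1]$ onto $[0,1]^k$ with $\|g(s)-g(t)\|\le C|s-t|^{1/2}$: take the identity or Hilbert's curve. Assign to $\theta\in[0,1]^k$ the uniform density on $[0,1+\min g^{-1}(\theta)]$. The estimator $g((\max_iX_i-1)_+)$ verifies Assumption A. Proposition 2 with $\gamma=1$ therefore gives
$$
c_1\le1/e,\qquad c_2\le1/e. \tag{2}
$$

**REMARK 1.** In these examples and those of Section 5, all $p_\theta$ are bounded by a multiple of one density. They therefore also satisfy the finiteness condition, Assumption B, of Barron and Hengartner.

**REMARK 2.** Theorem 1 remains true if Definition 2 is restricted to plug-in estimators $p_{\hat\theta_n}$. The densities that our estimators return can be added to the family, indexed by a null set, without affecting Assumption A.

Barron and Hengartner extend (1) to dependent observations, using the divergence between conditional distributions as the loss. Theorem 1 has no such extension, as the next example shows.

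**EXAMPLE.** Interleave the binary digits of the coordinates of $\theta\in[0,1)^k$. At time $n$, independently of the past, reveal the next unrevealed digit with probability
$$
\alpha_n=\min\Big\{1,\ \frac{k\,[1+(\log(n+1))^{-1/4}]}{2n\log2}\Big\},
$$
and otherwise show a blank. The number of digits revealed by time $n$ has variance $O(\log n)$. Its mean exceeds $(k/2)\log_2n$ by a quantity of order $(\log n)^{3/4}$. Hence Assumption A holds. A predictor that treats the next digit as a fair coin has conditional loss exactly $\alpha_{n+1}\log2$. So $n$ times the loss tends to $k/2$ on every path.

Iterated logarithm lower bounds for arbitrary procedures go back to Farrell (1964), who studied sequential tests in exponential families. Kirichenko and Grünwald (2020) obtain the order $L(n)/n$ as a minimax rate over stopping times in the normal location family.

The closest work to ours is that of Duchi and Haque (2024). They add up the error probabilities of two-point tests over a sequence of scales, and obtain a bound of the same order for time-uniform estimation in regular models. We use that summation idea in Section 3. Their conclusion concerns guarantees that hold at all parameters. It is expressed through divergences between neighboring members of the model, which in our examples are infinite in at least one direction. Theorem 1 needs no bound on such divergences, holds almost surely at almost every parameter, and addresses the best constant.

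Vovk (2009) applies two-point tests at all scales to show that certain sets of superefficiency in regular one-dimensional models are countable. The almost sure behavior of the sample maximum, used in Proposition 2 for $\gamma=1$, is classical [Robbins and Siegmund (1972)]. The number $1/e$ arises here through the same optimization as in the capacity of the peak-limited Poisson channel [Kabanov (1978)].

## 3. Exceptional sets in the Hellinger metric

No model is assumed in this section until Corollary 4. Write $h(p,q)=\|\sqrt p-\sqrt q\|$, with the norm of $L^2(\nu)$. Let $H(A,\varepsilon)$ be the logarithm of the least number of closed Hellinger balls of radius $\varepsilon$ that cover $A$. We use the standard bound
$$
\sup_B|P_p^n(B)-P_q^n(B)|\le\sqrt n\,h(p,q). \tag{3}
$$
The two quantities described in the Introduction are
$$
R(p,q)=\inf_f\max\{D(p\|f),D(q\|f)\},\qquad
\Gamma(p,q)=\sup_{0<\alpha<1}\Big(1-\int p^\alpha q^{1-\alpha}\Big),
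$$
where $f$ ranges over all densities. The choice $\alpha=1/2$ and Lemma 9(a) give
$$
h^2/2\le\Gamma\le h^2. \tag{4}
$$

**DEFINITION 3.** Let $\kappa>0$ and $\lambda>1$, and let $M\ge2$ be an integer. The triple $(\kappa,M,\lambda)$ satisfies the *pair condition* if, for every $r>0$, any $M$ densities with all mutual Hellinger distances in $(r/\lambda,2r]$ include two distinct densities with $R\ge\kappa\Gamma$.

**THEOREM 3.** *Suppose that $(\kappa,M,\lambda)$ satisfies the pair condition. Let $0<c<\kappa$ and $\gamma>c/\kappa$. For any sequence of density estimators, $\mathcal E_c$ is a countable union of sets $A$ that satisfy*
$$
H(A,\varepsilon)\le\frac{\log(M-1)}{\log\lambda}\,\log\frac1\varepsilon+O\Big(\Big(\log\frac1\varepsilon\Big)^{\gamma}\Big)\qquad\text{as }\varepsilon\to0 .
$$

**PROOF.** The product $\sigma$-field is generated by a countable algebra of events, each depending on finitely many observations. Let $p\in\mathcal E_c$. For some $N_0$, the event that $nD(p\|\hat p_n)\le cL(n)$ for all $n\ge N_0$ has positive $P_p$-probability. Approximate this event by a member $E$ of the algebra. We obtain $N\ge16$ such that $E$ depends only on $X^N$ and
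$$
P_p(E)\ge1/N,\qquad P_p[T_p<\infty\mid E]\le0.01, \tag{5}
$$
where
$$
T_p=\inf\{n\ge N:\ nD(p\|\hat p_n)>cL(n)\}.
$$
There are countably many pairs $(N,E)$. Fix one, and let $A_0$ be the set of densities satisfying (5).

Put
$$
r_j=\lambda^{-j},\qquad n_j=\lfloor(200Nr_j)^{-2}\rfloor,\qquad m_j=\lceil j\,r_j^{-2}\rceil .
$$
Both $L(m_j)$ and $\log(m_j/n_j)$ equal $\log j+O(1)$. Call a subset of $A_0$ a *$j$-cluster* if its mutual distances lie in $(r_{j+1},2r_j]$. By (3), two members of a $j$-cluster give any event of $X^{n_j}$ probabilities that differ by at most $\delta=1/(100N)$. Below, the meaning of "large $j$" does not depend on the cluster.

*Step 1. For large $j$, every $j$-cluster has fewer than $M_j=\lceil\exp((\log j)^3)\rceil$ members.*

Suppose that a cluster has $M_j$ members, one of them $p_0$. Write $n=n_j$ and $m=m_j$. For each member $p$, let
$$
G_p=\{x^n\in E:\ P_p[T_p<\infty\mid X^n=x^n]\le0.1\}.
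$$
Markov's inequality and (5) give $P_p(E\setminus G_p)\le0.1P_p(E)$. Hence
$$
P_{p_0}(E\setminus G_p)\le0.1P_{p_0}(E)+1.1\delta\le P_{p_0}(E)/2 .
$$
Some $x^n$ therefore belongs to $G_p$ for at least $M_j/2$ members. Fix this $x^n$ and keep only those members.

Let $Q$ be the distribution of $(x_{n+1},\ldots,x_m)$ with density $\prod_{l=n}^{m-1}\hat p_l(x_{l+1};x^l)$. Define $Q_p$ in the same way, but use the factor $p(x_{l+1})$ whenever $T_p\le l$. By the chain rule,
$$
D(P_p^{m-n}\|Q_p)\le B:=\sum_{l=n}^{m-1}\frac{cL(l)}l=O((\log j)^2).
$$
Let $F_p$ be the event that $T_p\ge m$ and that $p$ has strictly larger likelihood on $(x_{n+1},\ldots,x_m)$ than every other member. These events are disjoint, and $Q_p(F_p)=Q(F_p)$.

Under $p$, the likelihood of $q$ is at least that of $p$ with probability at most $(1-h^2(p,q)/2)^{m-n}$. Thus, for large $j$,
$$
P_p^{m-n}(F_p)\ge0.9-M_j\exp\{-(m-n)r_{j+1}^2/2\}\ge1/2 .
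$$
Apply the inequality $D(P\|Q)\ge P(F)\log(1/Q(F))-\log2$, which is (8) in Barron and Hengartner (1998). It gives $Q(F_p)\ge e^{-2B}/4$. Summing over $p$ yields $M_j\le8e^{2B}$, which is false for large $j$.

*Step 2. A pair with $R\ge\kappa\Gamma$ forces a failure at its own scale.*

Fix $\beta$ with $c/\kappa<\beta<\gamma$, and define
$$
f_j(p)=P_p[n_j<T_p\le m_j].
$$
We claim that, for large $j$, any $j$-cluster $\{p,q\}$ with $R(p,q)\ge\kappa\Gamma(p,q)$ satisfies
$$
\max\{f_j(p),f_j(q)\}\ge j^{-\beta}. \tag{6}
$$

Put $n=n_j$ and $m=\lfloor cL(m_j)/(\kappa\Gamma)\rfloor+1$. By (4), $r_{j+1}^2/2\le\Gamma\le4r_j^2$. Hence $n<m\le m_j$ for large $j$, and $m\Gamma=(c/\kappa)\log j+O(1)$. Since $mR>cL(m)$, we have $\min(T_p,T_q)\le m$ on every sample.

Let $G=E\cap\{T_p>n,\ T_q>n\}$, an event of $X^n$. By (5),
$$
\int_G\min(p^n,q^n)\ge P_p(G)-\delta\ge0.99P_p(E)-0.01P_q(E)-2\delta\ge\frac1{2N}.
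$$
On $G$, at least one of $T_p$ and $T_q$ lies in $(n,m]$. Consequently,
$$
f_j(p)+f_j(q)\ge\frac1{2N}\int\min(p^{m-n},q^{m-n}).
$$
By Lemma 8, for each fixed small $\eta>0$ the right side is at least $j^{-c/(\kappa(1-\eta)^2)-o(1)}$. This proves (6).

*Step 3. Counting.*

Choose $j_0$ so that Steps 1 and 2 apply for all $j\ge j_0$. The space of densities is separable, so it suffices to treat the intersection $A$ of $A_0$ with a ball of radius $r_{j_0}$. For $J>j_0$ and $p\in A$, let
$$
S(p)=\{j\in[j_0,J]:\ f_j(p)\ge j^{-\beta}\}.
$$
An integer belongs to at most $O(\log J)$ of the intervals $(n_j,m_j]$ with $j_0\le j\le J$. Hence $\sum_{j=j_0}^Jf_j(p)=O(\log J)$ uniformly in $p$, and
$$
|S(p)|\le s_J=O(J^\beta\log J).
$$
Partition $A$ according to the value of $S(p)$. There are at most $(J+1)^{s_J}$ classes.

Consider a class with value $S$, and a subset of it lying in a ball of radius $r_j$, where $j_0\le j\le J$. Take a maximal family of points in this subset with mutual distances greater than $r_{j+1}$. It is a $j$-cluster, and the balls of radius $r_{j+1}$ about its points cover the subset.

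By Step 1 the family has at most $M_J$ points. If $j\notin S$, it has at most $M-1$ points, since otherwise the pair condition and (6) would put $j$ in $S$. Refining the cover from $j=j_0$ to $j=J$, we get
$$
H(A,r_{J+1})\le J\log(M-1)+s_J\log M_J+s_J\log(J+1)=J\log(M-1)+O(J^\gamma).
$$
This gives the stated bound. □

**COROLLARY 4.** *If $(\kappa,M,\lambda)$ satisfies the pair condition on every sample space and $M-1<\lambda^k$, then $c_k\ge\kappa$.*

**PROOF.** Put $d=\log(M-1)/\log\lambda$, so that $d<k$. Fix $0<c<\kappa$ and a bounded $K\subset\Theta$. By Assumption A, the sets
$$
K_N=\Big\{\theta\in K:\ \sup_nP_\theta\big[\sqrt n\|\tilde\theta_n-\theta\|>N\big]\le1/4\Big\}
$$
cover almost all of $K$.

Suppose that $\theta,\theta'\in K_N$ and $h(p_\theta,p_{\theta'})\le1/(4\sqrt n)$. By (3), the events that $\tilde\theta_n$ is within $N/\sqrt n$ of $\theta$ and of $\theta'$ have $P_\theta$-probabilities at least $3/4$ and $1/2$, respectively. They intersect, so $\|\theta-\theta'\|\le2N/\sqrt n$.

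Let $A$ be one of the sets given by Theorem 3 with $\gamma<1$. Then $\{\theta\in K_N:p_\theta\in A\}$ is covered by at most $n^{d/2+o(1)}$ sets of diameter at most $2N/\sqrt n$. Since $d<k$, it is a null set. Countable unions show that $\{\theta:p_\theta\in\mathcal E_c\}$ is null. Now let $c$ increase to $\kappa$. □

## 4. Lower bounds for the pathwise loss

We now verify the pair condition in the three cases needed for Theorem 1.

**PROPOSITION 5.** *On every sample space, the pair condition is satisfied by*

(a) $(1/e,\ 2,\ 2)$;

(b) $(1/e+10^{-8},\ 901,\ 10)$;

(c) $(\log2-C_0/\log M,\ M,\ 2)$, *where $C_0$ is an absolute constant, whenever the first entry is positive.*

**PROOF.** For $0<w<1$, put $m=wp+(1-w)q$ and
$$
J_w(p,q)=wp\log\frac pm+(1-w)q\log\frac qm .
$$
The mixture $m$ minimizes $wD(p\|f)+(1-w)D(q\|f)$ over $f$. Hence $R(p,q)\ge\int J_w(p,q)$.

(a) Order the pair so that the supremum defining $\Gamma(p,q)$ is unchanged when restricted to $\alpha\ge1/2$, and write $p\succ q$. Let $u=\sqrt p-\sqrt q$, with positive and negative parts $u_+$ and $u_-$. Lemma 9, with $w=1/e$, gives
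$$
\Gamma\le\|u_+\|^2+\tfrac12\|u_-\|^2,\qquad R\ge e^{-1}\|u_+\|^2+0.289\|u_-\|^2 .
$$
Therefore
$$
R\ge e^{-1}\Gamma+\tfrac1{10}\|u_-\|^2, \tag{7}
$$
which proves (a).

(b) Put $\eta=10^{-8}$. Suppose that 901 densities have mutual distances in $(r/10,2r]$ and that every pair has $R<(1/e+\eta)\Gamma$. Orient each pair as in (a). Every finite tournament has a directed path through all its vertices, so we can arrange that $p_1\succ p_2\succ\cdots\succ p_{901}$.

Let $u_i=\sqrt{p_i}-\sqrt{p_{i+1}}$. By (7) and (4), $\|(u_i)_-\|^2\le10\eta\|u_i\|^2$. The positive parts have nonnegative inner products with one another. Hence
$$
2r\ge\Big\|\sum_{i=1}^{900}u_i\Big\|
\ge\Big(\sum_i\|(u_i)_+\|^2\Big)^{1/2}-\sum_i\|(u_i)_-\|
\ge3r\sqrt{1-10\eta}-1800r\sqrt{10\eta}.
$$
The right side exceeds $2.4r$, a contradiction.

(c) Let $\mathsf h$ be the binary entropy function in nats, and put
$$
\chi(t)=\frac{\cosh(t/2)}{\log2}\,\mathsf h\Big(\frac1{1+e^t}\Big).
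$$
This function is even and $\chi(0)=1$. The identity $\mathsf h(1/(1+e^t))=\log(1+e^{-t})+t/(1+e^t)$ shows that it is a Schwartz function.

Write $t=\log(p/q)$, and read terms containing $\sqrt{pq}$ as $0$ where $pq=0$. Then
$$
J_{1/2}(p,q)=(\log2)\Big\{\frac{p+q}2-\sqrt{pq}\,\chi(t)\Big\}.
$$
Lemma 9(b) with $w=1/2$ says that $\chi\le1$. Since also $\chi\ge0$,
$$
p^\alpha q^{1-\alpha}=\sqrt{pq}\,e^{(\alpha-1/2)t}\ge\sqrt{pq}\,\chi(t)\{1+(\alpha-\tfrac12)t\}.
$$
Integrating, we obtain
$$
R(p,q)\ge(\log2)\{\Gamma(p,q)-\tfrac12|\Omega(p,q)|\},\qquad
\Omega(p,q)=\int\sqrt{pq}\;t\chi(t). \tag{8}
$$
It remains to find a pair for which the antisymmetric quantity $\Omega$ is small. We use two properties of it. Below, $C$ denotes absolute constants.

First, $|\Omega(p,q)|\le Ch^2(p,q)$. To see this, subtract $\int(p-q)=0$ from $\Omega$. Where $pq=0$, we have $|p-q|=(\sqrt p-\sqrt q)^2$. Elsewhere,
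$$
p-q=2\sqrt{pq}\sinh(t/2),\qquad(\sqrt p-\sqrt q)^2=4\sqrt{pq}\sinh^2(t/4),
$$
and $|t\chi(t)-2\sinh(t/2)|\le C\sinh^2(t/4)$.

Second, $\Omega$ is the imaginary part of an inner product. By Fourier inversion, $t\chi(t)=\int_{\mathbb R}\sin(vt)\rho(v)\,dv$ for a real odd Schwartz function $\rho$. Hence
$$
t\chi(t)=\int\sin(vt)\,\pi(dv),\qquad\pi(dv)=2\rho_+(v)\,dv .
$$
Define $\Psi_p(v,x)=p(x)^{1/2+\mathrm iv}$ in the complex space $L^2(\pi\times\nu)$, with value $0$ where $p(x)=0$. The function $y\mapsto y^{1+2\mathrm iv}$ has Lipschitz constant $\sqrt{1+4v^2}$ on $[0,\infty)$. Therefore
$$
\Omega(p,q)=\operatorname{Im}\langle\Psi_p,\Psi_q\rangle,\qquad\|\Psi_p-\Psi_q\|\le Ch(p,q).
$$

Now let $p_1,\ldots,p_M$ have mutual distances in $(r/2,2r]$, and set
$$
z_j=\big(\Psi_{p_j}-\Psi_{p_1},\ \ r+\mathrm i\,\Omega(p_j,p_1)/r\big)\in L^2(\pi\times\nu)\oplus\mathbb C .
$$
The two properties give $\|z_j\|\le Cr$. Expanding the inner product gives $\operatorname{Im}\langle z_j,z_l\rangle=\Omega(p_j,p_l)$. By Lemma 10, some pair with $j\ne l$ has $|\Omega(p_j,p_l)|\le Cr^2/\log M$. This pair has $\Gamma\ge r^2/8$ by (4), so (8) proves (c). □

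**PROOF OF THEOREM 1, EXCEPT FOR THE UPPER BOUND IN (iii).** Apply Corollary 4. Part (a) of Proposition 5 gives $c_k\ge1/e$ for all $k$, which with (2) proves (i). Part (b) proves (ii), because $900<10^k$ for $k\ge3$. Part (c) with $M=2^k$ gives $c_k\ge\log2-C_0/(k\log2)$; this bound is trivial when its right side is not positive. □

Below the level $1/e$, the exceptional set is far smaller than Corollary 4 requires.

**THEOREM 6.** *Let $0<c<1/e$ and $\gamma>ec$. For every sequence of density estimators, $\mathcal E_c$ is a countable union of sets $A$ with $H(A,\varepsilon)=O((\log1/\varepsilon)^\gamma)$. If instead $0<\gamma<ec$, this conclusion fails for some sequence of estimators on the real line.*

**PROOF.** The first assertion follows from Theorem 3 and Proposition 5(a).

For the second, take $\gamma<\beta<\beta'<ec$. Proposition 2 gives estimators with $\Lambda(p_\tau)\le\beta'/e<c$ almost surely for every $\tau\in F_\beta$. Give $F_\beta$ the measure under which its digits are fair coin tosses. An interval of length $2^{-j_i}$ then has measure at most $3\cdot2^{-i}$.

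On $[1,2]$, $h^2(p_\tau,p_{\tau'})$ is within a constant factor of $|\tau-\tau'|$. So there is $\delta>0$ such that every Hellinger ball of small radius $\varepsilon$ has measure at most $\exp\{-\delta(\log1/\varepsilon)^\beta\}$. Any countable cover of $\mathcal E_c$ has a member $A$ of positive outer measure. For that member, $H(A,\varepsilon)\ge\delta(\log1/\varepsilon)^\beta-O(1)$. □

## 5. Families with coefficient below log 2

By (8), a family with coefficient below $\log2$ needs asymmetry between nearby members. We construct one in which the asymmetry of a pair is governed by the first digit where the two parameters differ. The contributions of the following digits cancel in a telescoping sum.

Fix $k$, and put $\rho=4^{-1/k}$, $s=1/100$ and $\varepsilon_j=\varepsilon_0\rho^j$. Choose $l\ge2$ so that $\sum_{j\ge l-1}\rho^j\le1/100$. Interleave the binary digits of the coordinates of $\theta\in[0,1)^k$ and write them as signs $b_1,b_2,\ldots\in\{-1,1\}$. Put $b_j=1$ for $j\le0$, and let
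$$
w_j=(b_{j-l+1},\ldots,b_j),\qquad
\mu_j=\varepsilon_j+s(\varepsilon_jb_j-\varepsilon_{j+1}b_{j+1}).
$$
Note that $|\mu_j-\varepsilon_j|\le2s\varepsilon_j$.

The sample space consists of a blank and the points $(j,w,0)$ and $(j,w,1)$, where $j\ge1$ is the *level* and $w\in\{-1,1\}^l$. Define
$$
p_\theta(j,w,0)=4\varepsilon_j\mathbf 1\{w\ne w_j\},\qquad
p_\theta(j,w,1)=\mu_j\mathbf 1\{w=w_j\}. \tag{9}
$$
Take $\varepsilon_0$ so small that these masses always sum to at most $1/2$, and give the rest to the blank. By telescoping, the mass of the blank depends only on $b_1$.

**PROPOSITION 7.** *The family (9) satisfies Assumption A. Let $a=1/54000$. For every $\delta>0$ there are density estimators such that, for every $\theta$,*
$$
\Lambda(p_\theta)\le(1+\delta)(\log2-a/k)\qquad P_\theta\text{-almost surely}.
$$

Letting $\delta\to0$ gives the upper bound in Theorem 1(iii) and completes the proof of that theorem.

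**PROOF.** *Estimability.* Observing $(j,w_j,1)$ reveals $b_j$. Estimate $\theta$ by a point having the revealed digits. Given $y>0$, let $J$ be the number of $j\ge1$ with $n\varepsilon_j\ge y$. The probability that one of the first $J$ digits is not revealed is at most $\sum_{j\le J}e^{-n\varepsilon_j/2}$. This tends to $0$ as $y\to\infty$, uniformly in $n$. If all of them are revealed, the error is $O(2^{-J/k})=O(\sqrt{y/n})$. Hence Assumption A holds.

*The missing mass.* Let $Z_n(\theta)$ be the total $p_\theta$-mass of the points not seen in $X^n$. We use a product bound of the kind in McAllester and Ortiz (2003). A set $F$ is unseen with probability at most $e^{-np_\theta(F)}$. Write $e^{vZ_n}$ as a product over points and expand. With $v=(1-\eta)n$ and $0<\eta<1$, this gives
$$
\mathbb E_\theta e^{vZ_n(\theta)}
\le\prod_x\big\{1+e^{-np_\theta(x)}(e^{vp_\theta(x)}-1)\big\}
\le\exp\Big\{\sum_xnp_\theta(x)e^{-\eta np_\theta(x)}\Big\}.
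$$
Level $j$ has $2^l$ positive masses, all in $[\varepsilon_j/2,4\varepsilon_j]$. The last sum is therefore bounded in $n$, and $P_\theta[nZ_n(\theta)>y]=O(e^{-(1-\eta)y})$ uniformly in $n$. Since $Z_n$ is nonincreasing, the Borel–Cantelli lemma along geometric sequences of ratio close to $1$ gives
$$
\limsup_n\frac{nZ_n(\theta)}{L(n)}\le1\qquad P_\theta\text{-almost surely}.
$$

Put $r=(1+\delta)L(n)/n$ and
$$
\mathcal C=\{\theta:\ p_\theta(X_m)>0\text{ for all }m\le n,\ \ Z_n(\theta)\le r\}.
$$
Almost surely, for all large $n$, the true parameter lies in $\mathcal C$ and $b_1$ is constant on $\mathcal C$. It therefore suffices to find, whenever $b_1$ is constant on a nonempty $\mathcal C$, a density $\hat p_n$ with
$$
\sup_{\theta\in\mathcal C}D(p_\theta\|\hat p_n)\le(\log2-a/k)\,r. \tag{10}
$$
The sample space is countable, so measurability is automatic. If $\mathcal C$ has one point, (10) is trivial.

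*The shape of $\mathcal C$.* Let $i\ge2$ be the first index for which $b_i$ is not constant on $\mathcal C$. Put
$$
\varepsilon=\varepsilon_i,\qquad\tau=\sum_{j\ge i+l-1}\varepsilon_j\le\varepsilon/100,
$$
$$
V_j=\{w_j(\theta):\theta\in\mathcal C\},\qquad u_j=|V_j|-1,\qquad\mathcal D=\{j:u_j\ge1\}.
$$
Then $[i,i+l-1]\subset\mathcal D\subset[i,\infty)$.

For $j\in\mathcal D$ and $w\in V_j$, each of $(j,w,0)$ and $(j,w,1)$ has mass zero under some member of $\mathcal C$. So neither has been seen. It follows that
$$
U(\theta):=\sum_{j\in\mathcal D}\{4\varepsilon_ju_j+\mu_j(\theta)\}\le r\qquad\text{for all }\theta\in\mathcal C .
$$
In this sum, the coefficient of $s\varepsilon_jb_j$ is $\mathbf 1\{j\in\mathcal D\}-\mathbf 1\{j-1\in\mathcal D\}$. Thus $U(\theta)$ is within $s\tau$ of $\bar U+s\varepsilon b_i$, where $\bar U$ does not depend on $\theta$. Some member of $\mathcal C$ has $b_i=1$, and therefore
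$$
U(\theta)\le r-s\varepsilon(1-b_i)+2s\tau\qquad\text{for all }\theta\in\mathcal C. \tag{11}
$$

For $j\in[i,i+l-1]$, the word $w_j$ contains every nonconstant digit up to place $j$. So $u_j$ is nondecreasing on this range, and $u_i=1$. Let $i'$ be the last $j$ in the range with $u_j=1$. On $\mathcal C$, the digit $b_i$ determines all digits up to place $i'$. Hence, for $i\le j<i'$, it determines $w_j$ and $\mu_j$. Denote their values at $b_i=\pm1$ by $w_j^\pm$ and $\mu_j^\pm$. By telescoping,
$$
\Big|\frac12\sum_{i\le j<i'}(\mu_j^+-\mu_j^-)-s\varepsilon\Big|\le s\varepsilon_{i'}. \tag{12}
$$

*The estimator.* Define a nonnegative function $q$ as follows.

- On the blank and on levels $j<i-1$, all members of $\mathcal C$ agree. Let $q$ be their common value.
- For $j\ge i-1$, let $q(j,w,0)$ be $4\varepsilon_ju_j/(u_j+1)$ if $w\in V_j$, and $4\varepsilon_j$ otherwise.
- For $i\le j<i'$, let $q(j,w_j^\pm,1)=\mu_j^\pm/2$.
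- For $j=i-1$ and for $j\ge i'$, let $q(j,w,1)=\varepsilon_j/(u_j+1)$ if $w\in V_j$.

Let $q$ vanish at all remaining points, and normalize it to obtain $\hat p_n$. Since $\log x\le x-1$,
$$
D(p_\theta\|\hat p_n)\le\sum_x\Big\{p_\theta\log\frac{p_\theta}q-p_\theta+q\Big\}.
$$

Fix $\theta\in\mathcal C$. For $j\in\mathcal D$, put
$$
g_j=4\varepsilon_ju_j\log(1+1/u_j)+\mu_j\log(u_j+1),
$$
and put $g_j=0$ otherwise. A level with $i\le j<i'$ contributes $g_j-b_i(\mu_j^+-\mu_j^-)/2$ to the last sum. A level with $j=i-1$ or $j\ge i'$ contributes
$$
g_j+\mu_j\log(\mu_j/\varepsilon_j)-\mu_j+\varepsilon_j\le g_j+4s^2\varepsilon_j .
$$
Using (12), $\varepsilon_{i-1}\le4\varepsilon$ and $4s^2\le s$, we obtain
$$
D(p_\theta\|\hat p_n)\le\sum_{j\in\mathcal D}g_j-s\varepsilon b_i+16s^2\varepsilon+2s\sum_{j\ge i'}\varepsilon_j. \tag{13}
$$

*Two bounds on the loss.* If $u_j=1$, then $g_j=(4\varepsilon_j+\mu_j)\log2$. If $u_j\ge2$, then
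$$
(4\varepsilon_ju_j+\mu_j)\log2-g_j
=4\varepsilon_ju_j\log\frac{2u_j}{u_j+1}-\mu_j\log\frac{u_j+1}2
\ge\varepsilon_ju_j\Big(4\log\frac43-0.51\Big)\ge\varepsilon_j .
$$
Hence $\sum g_j\le U(\theta)\log2-W$, where $W=\sum_{i'<j\le i+l-1}\varepsilon_j$. Also $\sum_{j\ge i'}\varepsilon_j\le4W+\tau$. Substituting these bounds and (11) in (13) gives
$$
D(p_\theta\|\hat p_n)\le r\log2-s\varepsilon\{(1-b_i)\log2+b_i\}+16s^2\varepsilon+4s\tau .
$$
The expression in braces is at least $2\log2-1>0.38$. The last two terms total at most $0.2s\varepsilon$. Thus
$$
D(p_\theta\|\hat p_n)\le r\log2-s\varepsilon/6. \tag{14}
$$

We also have $g_j\le4\varepsilon_j+2\varepsilon_ju_j$ and $\sum_{j\ge i}\varepsilon_j\le2k\varepsilon$. Together with (13) and $U(\theta)\le r$, these give
$$
D(p_\theta\|\hat p_n)\le r/2+9k\varepsilon. \tag{15}
$$
If $\varepsilon\ge r/(90k)$, then (14) implies (10). Otherwise (15) bounds the loss by $0.6r$, which also implies (10). □

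## APPENDIX: TECHNICAL LEMMAS

The first lemma is a form of the testing bound of Shannon, Gallager and Berlekamp (1967). We include its proof because we need uniformity over pairs that may not be mutually absolutely continuous.

**LEMMA 8.** *For each $\eta\in(0,1/2)$ there is $C_\eta$ such that, whenever $h^2(p,q)\le\eta$ and $m\ge1$,*
$$
\int\min(p^m,q^m)\ge\frac12\exp\Big\{-\frac{m\Gamma}{(1-\eta)^2}-C_\eta\sqrt{m\Gamma}\Big\}.
$$
*Here $p^m$ and $q^m$ are the product densities and $\Gamma=\Gamma(p,q)$.*

**PROOF.** Work on $\{pq>0\}$. Put $t=\log(p/q)$ and $\psi(\alpha)=\log\int qe^{\alpha t}$. The function $\psi$ is convex and nonpositive on $[0,1]$. By (4), $\psi\ge\log(1-\Gamma)\ge-\Gamma/(1-\eta)$.

Let $\alpha$ minimize $\psi$ on $[\eta,1-\eta]$. We claim that, at this point,
$$
\min\{\psi+(1-\alpha)\psi',\ \psi-\alpha\psi'\}\ge\psi/(1-\eta). \tag{16}
$$
This is clear if $\psi'=0$. If $\psi'>0$, then $\alpha=\eta$, and convexity gives $(1-\eta)\psi'\le-\psi$, which implies (16). The case $\psi'<0$ is symmetric.

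Under the density $f=qe^{\alpha t-\psi}$, the variable $t$ has mean $\psi'$ and variance
$$
\psi''\le2\int\sqrt{pq}\;t^2e^{(1/2-\eta)|t|}\le C'_\eta\int4\sqrt{pq}\sinh^2(t/4)\le2C'_\eta\Gamma .
$$
By Chebyshev's inequality, the event $|\sum_{i\le m}t(x_i)-m\psi'|\le\sqrt{2m\psi''}$ has $f^m$-probability at least $1/2$. We have $p=fe^{\psi+(1-\alpha)t}$ and $q=fe^{\psi-\alpha t}$. Integrate $\min(p^m,q^m)$ over that event and apply (16). □

The case $w=1/2$ of part (b) below is known; see Topsøe (2000).

**LEMMA 9.** *Let $p,q\ge0$ be numbers and let $u=\sqrt p-\sqrt q$.*

(a) *For $1/2\le\alpha<1$,*
$$
\alpha p+(1-\alpha)q-p^\alpha q^{1-\alpha}\le u_+^2+\tfrac12u_-^2 .
$$

(b) *For $w\in\{1/e,1/2\}$,*
$$
J_w(p,q)\ge u_+^2\,w\log\frac1w+u_-^2\,(1-w)\log\frac1{1-w}.
$$

**PROOF.** By continuity we may assume $p,q>0$.

(a) The left side $F(\alpha)$ is nonnegative and concave on $[0,1]$. Hence $F(\alpha)\le2F(1/2)=u^2$. If $p\le q$, then $t=\log(p/q)\le0$ and $F'(1/2)=\sqrt{pq}\,(2\sinh(t/2)-t)\le0$. In that case $F(\alpha)\le F(1/2)=u^2/2$.

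(b) By homogeneity, take $p=1$. Let $\varphi(q)=J_w(1,q)$ and $\zeta(q)=(1-\sqrt q)^2$. Both vanish at $q=1$ together with their first derivatives, and
$$
\frac{\varphi''(q)}{\zeta''(q)}=\frac{2w(1-w)\sqrt q}{w+(1-w)q}.
$$
This ratio is unimodal, tends to $0$ at both ends, and equals $2w(1-w)$ at $q=1$. So for $0<A<2w(1-w)$, the function $\varphi-A\zeta$ is convex and nonnegative on an interval containing $1$, and concave on each side of that interval. For the two values of $w$, both coefficients in (b) are less than $2w(1-w)$.

If $A=w\log(1/w)$, the function vanishes at $0$, so it is nonnegative on $[0,1]$. If $A=(1-w)\log(1/(1-w))$, its derivative tends to $0$ at infinity. It is then nondecreasing on the right-hand interval of concavity, so it is nonnegative on $[1,\infty)$. □

The last lemma uses the positive definite polynomial method of Delsarte, Goethals and Seidel (1977), in the complex form studied by Roy and Suda (2014). The polynomial is built from the Fejér–Korovkin kernel. When the signs of the imaginary parts follow a linear order, a bound of this order follows from the discrepancy of the greater-than matrix [Srinivasan and Yehudayoff (2023)]. Here the signs are arbitrary.

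**LEMMA 10.** *If $M\ge2$ and $z_1,\ldots,z_M$ lie in the unit ball of a complex Hilbert space, then*
$$
\min_{j\ne l}|\operatorname{Im}\langle z_j,z_l\rangle|\le\frac{20}{\log M}.
$$

**PROOF.** Put $w_{jl}=2+\langle z_j,z_l\rangle$, so that $1\le|w_{jl}|\le3$. The matrix $(w_{jl})$ and its conjugate are positive semidefinite. By the Schur product theorem,
$$
\sum_{j,l}w_{jl}^{\,m}\,\bar w_{jl}^{\,m'}\ge0\qquad\text{for all integers }m,m'\ge0. \tag{17}
$$

Let $n=\lfloor\log(M/2)/\log18\rfloor$, so that $M\ge2(n+1)9^n$. Put
$$
\phi=\frac\pi{n+2},\qquad a_m=\sin((m+1)\phi),\qquad f(w)=\sum_{m=0}^na_mw^m\bar w^{\,n-m}.
$$
Since $a_m=a_{n-m}$, the function $f$ is real. The recurrence $a_{m-1}+a_{m+1}=2a_m\cos\phi$, with $a_{-1}=a_{n+1}=0$, gives
$$
(w^2+\bar w^2-2|w|^2\cos\phi)\,f(w)=a_0(w^{n+2}+\bar w^{\,n+2}).
$$
The first factor equals $4\{|w|^2\sin^2(\phi/2)-(\operatorname{Im}w)^2\}$. Multiply both sides by $f(w)$. The right side becomes a polynomial in $w$ and $\bar w$ with nonnegative coefficients. By (17),
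$$
\sum_{j,l}(\operatorname{Im}w_{jl})^2f(w_{jl})^2\le9\sin^2(\phi/2)\,T,\qquad T=\sum_{j,l}f(w_{jl})^2. \tag{18}
$$

The polynomial $f^2$ also has nonnegative coefficients, and its coefficient of $|w|^{2n}$ is $\sum a_m^2$. Hence $T\ge M^2\sum a_m^2$, again by (17). The diagonal terms of $T$ total at most $M9^n(n+1)\sum a_m^2\le T/2$. So the off-diagonal terms total at least $T/2$, and (18) yields
$$
\min_{j\ne l}|\operatorname{Im}w_{jl}|\le3\sqrt2\,\sin(\phi/2)\le\frac{3\sqrt2\,\pi}{2(n+2)}.
$$
Finally, $n+2\ge\log M/\log18$, which gives the stated bound. □
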